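# The limit of misspecified least squares estimators: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Theorem 3.1 of Lim (2020) asserts that, under local entropy conditions, the least squares estimator over a closed convex class $\mathcal G\subset L^2$ converges in three senses to the projection of the regression function onto $\mathcal G$. The theorem cannot be proved as stated: we give an example that meets every hypothesis and violates all three conclusions. Under the same hypotheses, we show that the estimator converges, empirically and locally, to the projection onto the closure of $\mathcal G$ for convergence in probability. This yields a necessary and sufficient condition for each original conclusion, so the original theorem is recovered in every case in which it is true. The proof is a short compactness argument.

**MSC 2020 subject classifications:** Primary 62G08, 62G20.

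**Keywords and phrases:** Least squares, misspecification, consistency, isotonic regression, convex regression.

**Contents:** 1. Introduction. 2. Notation and Definitions. 3. Main Theorem on Consistency. 4. A Counterexample. Appendix A: Proofs. References.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed (iid) in $(0,1)^d\times\mathbb R$, with regression function $f_*$. A least squares estimator $\hat g_n$ over a class $\mathcal G$ is any solution of

$$\text{minimize }\ \frac1n\sum_{i=1}^n (Y_i-g(X_i))^2\qquad\text{subject to } g\in\mathcal G. \tag{1.1}$$

The class need not contain $f_*$. The leading examples are the classes $\mathcal G_m$ of coordinatewise nondecreasing functions and $\mathcal G_c$ of convex functions, in each case with $\|g\|^2\triangleq\mathbb E g(X)^2<\infty$.

Let $g_*$ minimize $\|g-f_*\|$ over $\mathcal G$. Under conditions A1–A5 and P1–P3, recalled in Section 3, Theorem 3.1 of Lim [5] asserts that every choice of $\hat g_n$ satisfies

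$$\frac1n\sum_{i=1}^n(\hat g_n(X_i)-g_*(X_i))^2\to0\quad\text{almost surely (a.s.)}, \tag{1.2}$$

$$\|\hat g_n-g_*\|\to0. \tag{1.3}$$

Under a further condition P4, it also asserts that a.s.

$$\sup_{x\in[\delta,1-\delta]^d}|\hat g_n(x)-g_*(x)|\to0\quad\text{for every }\delta\in(0,1/2). \tag{1.4}$$

**In this generality all three assertions are false.** Problem (1.1) sees only finitely many values of $g$. Its solution therefore fits the data at least as well as any pointwise limit of members of $\mathcal G$, and such a limit can be closer to $f_*$ than $g_*$ is. This observation also leads to a simple proof of the correct statement. We obtain three results.

1. With no added hypothesis, $\hat g_n$ converges empirically and locally to the projection $\bar g$ of $f_*$ onto the closure of $\mathcal G$ for convergence in probability (Theorem 3.1). The proof has four short steps, in place of the ten in [5]. It needs no truncation, no variational inequality, and no estimates of noise or bias cross terms.

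2. Assertions (1.2) and (1.4) hold exactly when $\bar g=g_*$ almost everywhere (a.e.). Assertion (1.3) holds exactly when no $L^2$ mass of $\hat g_n$ escapes to the boundary (Corollary 3.1). The first condition holds for $\mathcal G_m$ and $\mathcal G_c$, and both hold for their uniformly bounded versions (Corollary 3.2).

3. For the class of convex nonincreasing probability densities, all the hypotheses can hold while (1.2)–(1.4) fail for every choice of $\hat g_n$ (Proposition 4.1).

The closest earlier work falls into three groups.

1. For $f_*\in\mathcal G$, entropy conditions for consistency were given by van de Geer [10] and by van de Geer and Wegkamp [11]. Locally uniform consistency of multivariate convex regression is due to Seijo and Sen [9] and to Lim and Glynn [6].

2. For $f_*\notin\mathcal G$, convex functions with a square-integrable envelope are treated in [6]. Royset and Wets [8, Corollary 3.6] use epi-convergence to show that cluster points of least squares estimators are projections of $f_*$. They require an equi-upper-semicontinuous class that is closed in the Attouch–Wets distance, which P1–P3 do not provide.

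3. Ghosal and Sen [2] and Liao, Dai, Lim and Kuosmanen [4] show that convex regression can be inconsistent at boundary points. We know of no earlier counterexample to the theorem of [5], and of no other argument under its hypotheses.

The devices we use are classical. Identifying subsequential limits through their risk is Wald's method [13]. Enlarging a model by its limit points goes back to Kiefer and Wolfowitz [3] and Bahadur [1]. Comparison with a second sample comes from Vapnik and Chervonenkis [12]. The hypotheses, and the splitting of the domain into an inner cube and a boundary layer, are taken from [5].

Section 2 fixes notation, Section 3 states the theorem and its corollaries, and Section 4 gives the counterexample. All proofs are in Appendix A, and none relies on a result of [5].

## 2. Notation and Definitions

Functions are Lebesgue measurable and defined at every point. The observations are the coordinates of a product probability space, and "a.s." means outside a null set of that space. The choice of $\hat g_n$ need not be measurable. For $0<\delta<1/2$, put $B_\delta=[\delta,1-\delta]^d$ and $A_\delta=(0,1)^d\setminus B_\delta$. We write $I_A$ for the indicator of $\{x\in A\}$.

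### Seminorms

For a function $w$ of $(x,y)$, let

$$\|w\|^2=\mathbb E\,w(X,Y)^2,\qquad \|w\|_n^2=\frac1n\sum_{i=1}^n w(X_i,Y_i)^2,$$

$$\|w\|_\delta=\|wI_{B_\delta}\|,\qquad \|w\|_{n,\delta}=\|wI_{B_\delta}\|_n .$$

As in [5], the expectation is over $(X,Y)$ only, even if $w$ depends on the sample. Inside a seminorm, $Y$ denotes the function $(x,y)\mapsto y$. Thus (1.1) minimizes $\|Y-g\|_n$. The space $L^2$ consists of the functions $g$ of $x$ with $\|g\|<\infty$. Closedness in $L^2$ is understood modulo null functions.

### Closure in probability

For a nonempty convex set $\mathcal G\subset L^2$, define

$$\overline{\mathcal G}=\{g\in L^2:\ g_k(X)\to g(X)\text{ in probability for some }g_1,g_2,\ldots\in\mathcal G\}.$$

By passing to a subsequence, one can always take the convergence to be almost sure. The set $\overline{\mathcal G}$ is convex. It is closed in $L^2$, because convergence in probability is metrizable and is implied by norm convergence. By the Hilbert projection theorem, $f_*\in L^2$ has a nearest point $\bar g$ in $\overline{\mathcal G}$, unique up to null sets. We fix one version of it.

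## 3. Main Theorem on Consistency

The assumptions are those of [5]. The first five concern the data.

- **A1.** The pairs $(X,Y),(X_1,Y_1),\ldots$ are iid, and $Y=f_*(X)+\varepsilon$.
- **A2.** $X$ has a positive density $\tau$ on $(0,1)^d$.
- **A3.** $\tau\le\tau_*$ for a constant $\tau_*$.
- **A4.** $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)=\sigma^2<\infty$.
- **A5.** $f_*\in L^2$.

The remaining four concern the class.

- **P1.** $\mathcal G$ is closed and convex in $L^2$.
- **P2.** For each $n$, the solution set $\hat{\mathcal G}_n$ of (1.1) is nonempty.
- **P3.** For each $\delta$, there is a set $\mathcal H(\delta)\subset\mathcal G$ that a.s. contains $\hat{\mathcal G}_n$ for all large $n$ and has the following properties for every $\epsilon>0$.
  - (i) $\mathcal H(\delta)$ has a finite $\epsilon$-net for the Lebesgue $L^2$ distance on $B_\delta$.
  - (ii) There are $h_1,\ldots,h_r\in\mathcal H(\delta)$ such that
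  $$\limsup_{n\to\infty}\ \sup_{h\in\mathcal H(\delta)}\ \min_{j\le r}\|h-h_j\|_{n,\delta}\le\epsilon\quad\text{a.s.}$$
- **P4.** For each $\delta$, there is a constant $\beta(\delta)$ such that a.s., for all large $n$, every member of $\hat{\mathcal G}_n$ and every projection $g_*$ is $\beta(\delta)$-Lipschitz on $B_\delta$.

By A2, the law of $X$ has the same null sets as Lebesgue measure. By A4 and A5,

$$\|Y-g\|^2=\sigma^2+\|f_*-g\|^2\qquad\text{for } g\in L^2. \tag{3.1}$$

We measure the mass that a sequence of estimators sends to the boundary by

$$\kappa\triangleq\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\|\hat g_nI_{A_\delta}\|\in[0,\infty].$$

**Theorem 3.1.** *Assume A1–A5 and P1–P3. With probability one, every sequence $\hat g_n\in\hat{\mathcal G}_n$ satisfies*

$$\|\hat g_n-\bar g\|_\delta\to0\quad\text{for every }\delta, \tag{3.2}$$

$$\|\hat g_n-\bar g\|_n\to0, \tag{3.3}$$

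$$\limsup_{n\to\infty}\|\hat g_n-\bar g\|=\kappa. \tag{3.4}$$

*If P4 also holds, then a.s. every such sequence converges, uniformly on each $B_\delta$, to a continuous version of $\bar g$.*

The first corollary determines when each assertion of [5, Theorem 3.1] is true.

**Corollary 3.1.** *Assume A1–A5 and P1–P3, and fix a projection $g_*$ of $f_*$ onto $\mathcal G$. With probability one, the following hold for every sequence $\hat g_n\in\hat{\mathcal G}_n$.*

*(a) The convergence (1.2) holds if and only if $\bar g=g_*$ a.e. Under P4, the same is true of (1.4).*

*(b) The convergence (1.3) holds if and only if $\kappa=0$. In that case $\bar g=g_*$ a.e., so (1.2) holds as well, and so does (1.4) under P4.*

*(c) We have $\kappa=0$ if $\mathcal G$ is totally bounded for $\|\cdot\|$, or if some $F\in L^2$ satisfies $|g|\le F$ for all $g\in\mathcal G$.*

Let $\mathcal G_{m,B}$ and $\mathcal G_{c,B}$ consist of the members of $\mathcal G_m$ and $\mathcal G_c$ with $|g|\le B$.

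**Corollary 3.2.** *Under A1–A5, $\bar g=g_*$ a.e. for each of $\mathcal G_m$, $\mathcal G_c$, $\mathcal G_{m,B}$ and $\mathcal G_{c,B}$. For these classes, P1–P3 therefore imply (1.2), and P1–P4 imply (1.4). For the two bounded classes, P1–P3 also imply (1.3) a.s.*

**Remark 3.1.** The introduction of [5] describes the hypothesis as finite entropy of $\mathcal G$ in the global seminorm $\|\cdot\|$, whereas P3(i) is local. If the global condition is added to P1–P3, Corollary 3.1 gives all the conclusions claimed there. Checking P1–P4 for particular classes is a separate matter, addressed in [5, Corollaries 3.1–3.4], and we do not repeat it.

**Remark 3.2.** For $\mathcal G_m$ and $\mathcal G_c$, (1.3) cannot hold for every choice of minimizer. Let $t_n<1$ be the largest first coordinate among $X_1,\ldots,X_n$. Adding $c_n[x_1-t_n]^+$ to $\hat g_n(x)$, with $c_n\ge0$, preserves monotonicity, convexity and all fitted values. A large enough $c_n$ makes $\|\hat g_n-g_*\|\ge n$.

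## 4. A Counterexample

The failure in Remark 3.2 comes from a poor choice of minimizer. In part (a) below, every choice fails. Let $\mathcal K$ be the class of nonnegative, nonincreasing, convex, square-integrable functions on $(0,1)$ with $\int_0^1g\le1$. Let $\mathcal D$ be its subclass with $\int_0^1 g=1$.

**Proposition 4.1.** *Let $X$ be uniform on $(0,1)$, let $f_*=0$, and let $\varepsilon$ be independent of $X$ with mean zero and finite variance. Then A1–A5 and P1–P4 hold for both $\mathcal D$ and $\mathcal K$.*

*(a) For $\mathcal G=\mathcal D$, we have $g_*=1$. With probability one, every sequence of least squares estimators satisfies*

$$\|\hat g_n-g_*\|_n\to1,\qquad \|\hat g_n-g_*\|\to\infty,\qquad \sup_{B_\delta}|\hat g_n-g_*|\to1\ \text{ for every }\delta.$$

*(b) For $\mathcal G=\mathcal K$, the model is well specified, yet a.s. some sequence of least squares estimators satisfies $\|\hat g_n-g_*\|\to\infty$.*

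The mechanism is easiest to see when $\varepsilon=0$. The density $2k[1-kx]^+$ then fits the data exactly as soon as $1/k\le\min_{i\le n}X_i$. All fitted values are therefore $0$, although $g_*=1$.

**Remark 4.1.** Steps 3 and 9 of the proof in [5] bound a quantity truncated at level $c$, for $n$ beyond a threshold that depends on $c$. They then let $c\to\infty$ with $n$ fixed, which is not justified. The resulting bound on $\|\hat g_n\|$, numbered (A.4) there, is contradicted by Proposition 4.1. Step 6 of [5] uses that bound, and this is how the error reaches (1.2) and (1.4).

## Appendix A: Proofs

**Proof of Theorem 3.1.** It suffices to consider $\delta\in\{1/3,1/4,\ldots\}$. We discard once the null sets in P3 (and in P4, when assumed), and those on which the strong law fails for $(Y-\bar g)^2$ or for some $(Y-\bar g)^2I_{A_\delta}$. No null set below depends on the choice of minimizers.

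*Step 1: From population to empirical distances.* We show that a.s. the following holds for every $\delta$, for $w\in\{Y,\bar g\}$, for every function $g$, and along every subsequence:

$$\|\hat g_n-g\|_\delta\to0\quad\Longrightarrow\quad\|\hat g_n-w\|_{n,\delta}\to\|g-w\|_\delta. \tag{A.1}$$

Fix $\delta$ and $w$. Take an independent copy $(X_i',Y_i')_{i\ge1}$ of the data, and mark its seminorms and expectations with a prime. The sequence $X_1,X_1',X_2,X_2',\ldots$ has the same law as $X_1,X_2,\ldots$, so P3(ii) applies to it. The squared seminorm formed from its first $2n$ terms is the average of the squares of $\|\cdot\|_{n,\delta}$ and $\|\cdot\|'_{n,\delta}$.

Hence a.s., for large $n$, each $h\in\mathcal H(\delta)$ is within $2\epsilon$ of a single $h_j$ in both seminorms. It follows that

$$\sup_{h\in\mathcal H(\delta)}\Big|\|h-w\|_{n,\delta}-\|h-w\|'_{n,\delta}\Big|\le4\epsilon+\max_{j\le r}\Big|\|h_j-w\|_{n,\delta}-\|h_j-w\|'_{n,\delta}\Big|. \tag{A.2}$$

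The maximum tends to $0$ by the strong law. Taking $\epsilon=1,1/2,\ldots$ shows that the left side of (A.2) tends to $0$ a.s.

By Fubini's theorem, for almost every realization of the original data, this convergence holds a.s. with respect to the copy. Fix such a realization, and suppose that the premise of (A.1) holds. The functions $\hat g_n$ and $g$ are now nonrandom, so

$$\mathbb E'\big(\|\hat g_n-g\|'_{n,\delta}\big)^2=\|\hat g_n-g\|_\delta^2\to0,\qquad \|g-w\|'_{n,\delta}\to\|g-w\|_\delta\ \text{ a.s.}$$

Thus $\|\hat g_n-w\|'_{n,\delta}\to\|g-w\|_\delta$ in probability. Since $\hat g_n\in\mathcal H(\delta)$ eventually, $\|\hat g_n-w\|_{n,\delta}$ has the same limit in probability. It is a sequence of constants, so (A.1) follows.

*Step 2: Identifying the limit.* Fix $g_k\in\mathcal G$ with $g_k\to\bar g$ a.e. With probability one, $g_k(X_i)\to\bar g(X_i)$ for all $i$. Then, for every $n$,

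$$\|Y-\hat g_n\|_n\le\lim_{k\to\infty}\|Y-g_k\|_n=\|Y-\bar g\|_n. \tag{A.3}$$

The rest of the proof is deterministic. By P3(i) and A3, the sequence $(\hat g_n)$ is totally bounded for each $\|\cdot\|_\delta$. By completeness and a diagonal argument, every subsequence has a further subsequence that converges to one function $g$ in all these seminorms. Along it, (A.1) and (A.3) give

$$\|Y-g\|_\delta=\lim\|Y-\hat g_n\|_{n,\delta}\le\lim\|Y-\bar g\|_n=\|Y-\bar g\|.$$

Letting $\delta\downarrow0$ yields $\|Y-g\|\le\|Y-\bar g\|$, and in particular $g\in L^2$. Convergence in every $\|\cdot\|_\delta$ implies convergence in probability under the law of $X$, so $g\in\overline{\mathcal G}$. By (3.1) and uniqueness of the projection, $g=\bar g$ a.e. This proves (3.2).

*Step 3: The boundary layer.* By (3.2) and (A.1),

$$\|\hat g_n-\bar g\|_{n,\delta}\to0\qquad\text{and}\qquad\|Y-\hat g_n\|_{n,\delta}\to\|Y-\bar g\|_\delta.$$

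Subtracting the loss on $B_\delta$ from the square of (A.3) gives

$$\|(Y-\hat g_n)I_{A_\delta}\|_n^2\le\|Y-\bar g\|_n^2-\|Y-\hat g_n\|_{n,\delta}^2\ \longrightarrow\ \|(Y-\bar g)I_{A_\delta}\|^2.$$

By the triangle inequality, $\limsup_n\|\hat g_n-\bar g\|_n\le2\|(Y-\bar g)I_{A_\delta}\|$. Letting $\delta\downarrow0$ proves (3.3). For (3.4), let $n\to\infty$ and then $\delta\downarrow0$ in

$$\Big|\,\|\hat g_n-\bar g\|-\|\hat g_nI_{A_\delta}\|\,\Big|\le\|\hat g_n-\bar g\|_\delta+\|\bar gI_{A_\delta}\|.$$

*Step 4: Uniform convergence.* Under P4, the $\hat g_n$ eventually share a Lipschitz constant on $B_\delta$. They are bounded in $\|\cdot\|_\delta$ by (3.2), so they are also eventually uniformly bounded there. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges uniformly on $B_\delta$. By (3.2), its limit is a continuous function equal to $\bar g$ a.e. on $B_\delta$. There is at most one such function. Hence the whole sequence converges uniformly, and the limits for different $\delta$ agree. □

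**Proof of Corollary 3.1.** (a) By (3.3) and the strong law, $\|\hat g_n-g_*\|_n\to\|\bar g-g_*\|$. Under P4, the supremum in (1.4) tends to $\sup_{B_\delta}|\bar g-g_*|$, where $\bar g$ is the continuous version. Since P4 makes $g_*$ continuous too, these limits all vanish exactly when $\bar g=g_*$ a.e.

(b) If $\kappa=0$, then $\|\hat g_n-\bar g\|\to0$ by (3.4). By P1, $\bar g$ agrees a.e. with a member of $\mathcal G$. That member is nearest to $f_*$ in $\overline{\mathcal G}\supset\mathcal G$, so $\bar g=g_*$ a.e. and (1.3) holds. Conversely, (1.3) and (3.2) force $\bar g=g_*$ a.e., and then (3.4) gives $\kappa=0$.

(c) If $u_1,\ldots,u_s$ is an $\epsilon$-net of $\mathcal G$, then $\|\hat g_nI_{A_\delta}\|\le\epsilon+\max_j\|u_jI_{A_\delta}\|$, so $\kappa\le\epsilon$. If $F$ is an envelope, then $\|\hat g_nI_{A_\delta}\|\le\|FI_{A_\delta}\|$, which tends to $0$ with $\delta$. □

**Proof of Corollary 3.2.** Suppose that $g_k\in\mathcal G$ and $g_k\to g\in L^2$ a.e. By Corollary 3.1, it suffices to show that the version $\tilde g=\limsup_k g_k$ of $g$ lies in $\mathcal G$.

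In the monotone case, $\tilde g$ is nondecreasing. It is finite because every $x$ lies, coordinatewise, between two points at which $(g_k)$ has a finite limit.

In the convex case, we use [7, Theorem 10.8]: if finite convex functions on an open convex set have finite limits on a dense subset, then they converge everywhere on the set to a finite convex function.

In both cases, a bound $|g_k|\le B$ passes to $\tilde g$. □

**Proof of Proposition 4.1.** Conditions A1–A5 are immediate.

*Step 1: P1, P3 and P4.* Each $g\in\mathcal K$ satisfies $0\le g(x)\le1/x$. For $\delta\le x<y<1$, monotonicity and convexity give

$$0\le\frac{g(x)-g(y)}{y-x}\le\frac{g(\delta/2)-g(\delta)}{\delta/2}\le\frac4{\delta^2}.$$

This proves P4. By the Arzelà–Ascoli theorem, both classes have finite $\epsilon$-nets for the supremum distance on $B_\delta$. This proves P3 with $\mathcal H(\delta)=\mathcal G$.

By a diagonal argument, every sequence in $\mathcal K$ has a subsequence converging pointwise on $(0,1)$ to a nonnegative, nonincreasing convex function. If the sequence converges in $L^2$, that function is a version of its limit, and the integrals converge. So both classes are closed. They are also convex, which proves P1.

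*Step 2: P2.* Take a minimizing sequence for (1.1) over $\mathcal K$, and let $h$ be a pointwise subsequential limit. Fatou's lemma gives $\int h\le1$. Put $t=\min_{i\le n}X_i$.

On $(0,t)$, replace $h$ by a supporting line at $t$. The new function is bounded, nonnegative, nonincreasing and convex, and its integral is still at most $1$. Now add $c[t-x]^+$, with $c\ge0$ chosen to make the integral equal to $1$.

Neither operation changes a value at any $X_i$. We have therefore found a member of $\mathcal D$ that solves (1.1) over $\mathcal K$. This proves P2 for both classes. It also shows that every solution over $\mathcal D$ is a solution over $\mathcal K$.

*Step 3: The limits.* For $g\in\mathcal D$, we have $\|g\|\ge\int g=1$, with equality only for $g=1$. Hence $g_*=1$. On the other hand, the functions $2k[1-kx]^+$, $k\ge1$, belong to $\mathcal D$ and tend to $0$ pointwise. Hence $\bar g=0$.

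By Theorem 3.1, a.s. $\|\hat g_n\|_n\to0$ and $\hat g_n\to0$ uniformly on each $B_\delta$. This gives the first and third limits in (a). It also gives $\int_{A_\delta}\hat g_n\to1$. By the Cauchy–Schwarz inequality, $\liminf_n\|\hat g_n\|\ge(2\delta)^{-1/2}$ for every $\delta$, which gives the second limit.

Finally, $f_*=0$ belongs to $\mathcal K$, and by Step 2 the same estimators solve (1.1) over $\mathcal K$. This proves (b). □
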